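\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tabularx}
\usepackage{hyperref}

\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Pol}{\textsf{P}}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\alt}{alt}
\newcommand{\dprob}[3]{\begin{center}\begin{minipage}{0.95\textwidth}
\textsc{#1}\smallskip\\
\begin{tabularx}{\textwidth}{@{}l@{\hspace{3pt}}X}
\textbf{Input:} & #2\\ \textbf{Question:} & #3
\end{tabularx}\end{minipage}\end{center}}

\begin{document}
\title{A Master List Dichotomy for Three-Dimensional Popular Matching with Complete Cyclic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Master List Dichotomy for Three-Dimensional Popular Matching}
\institute{}
\maketitle

\begin{abstract}
Cseh and Peters showed that three-dimensional popular matchings with cyclic preferences are hard to find when lists are incomplete. They left the case of complete lists open, even if one agent class has a master list. For strict and complete lists, we determine how the complexity depends on the number of distinct lists in each class. If one class has a master list, then popularity is characterized by finitely many forbidden patterns, and all popular matchings can be listed in polynomial time, with a very large exponent. This remains true if a fixed number of agents deviate from the master list. If the class may use $k$ lists, for any fixed $k\ge2$, and the other two classes are unrestricted, then existence and verification are \coNP-complete, both for popularity and for strong popularity.
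\end{abstract}

\section{Introduction}
When agents are to be divided into groups, a majority vote is a natural test for the outcome. For groups of three, it is already difficult to tell whether a given outcome passes this test. In applications, however, the agents on one side of the market often rank their options by the same score, or by one of a few scores. In this work we determine how much agreement of this kind makes popularity tractable in three-dimensional instances with complete cyclic preferences.

\subsection{Problem Setting}
A \emph{three-dimensional (3D) instance with cyclic preferences} consists of three classes of agents $A$, $B$, and $C$. The agents of $A$ rank those of $B$, the agents of $B$ rank those of $C$, and the agents of $C$ rank those of $A$. A matching is a set of disjoint triples from $A\times B\times C$, and each agent judges it only by her partner in the next class. A matching is \emph{popular} if it loses no head-to-head vote against another matching, and \emph{strongly popular} if it wins all such votes.

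With complete lists, a class has a \emph{master list} if all its members have the same list. More generally, we bound the number of distinct lists in a class. The most interesting case is that of a bound on a single class, which leaves two thirds of the agents with arbitrary preferences.

\subsection{Related Work}
We start with the two optimality notions and then turn to master lists.

\subsubsection{Stability in 3 Dimensions}
The cyclic model was posed as a question in the paper of Ng and Hirschberg~\cite{NH91}. Even with complete lists, it is \NP-complete to decide whether a strongly stable matching exists, as shown by Bir\'o and McDermid~\cite{BM10}. Lam and Plaxton~\cite{LP22} proved the same for weak stability.

\subsubsection{Popular Matchings}
Popularity goes back to G\"ardenfors~\cite{Gar75}. Abraham et al.~\cite{AIKM07} characterized popular matchings in house allocation by showing that each agent receives one of two specific houses. McDermid and Irving~\cite{MI11} described all these matchings through the cycles and paths of an associated graph. Kavitha et al.~\cite{KMN11} expressed popularity through the dual of an assignment problem. We use all three ideas below.

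\subsubsection{Popularity in 3 Dimensions}
Brandt and Bullinger~\cite{BB22} proved hardness results for popular partitions, including partitions into sets of size at most three. In additively separable and fractional hedonic games, the exact complexity of the existence problem was found by Bullinger and Gilboa~\cite{BG24} for popularity and by Gilboa~\cite{Gil26} for strong popularity.

The closest work to ours is that of Cseh and Peters~\cite{CP21}, who introduced popularity to the cyclic model. They proved that existence and verification are hard with incomplete lists, and asked for the complexity with complete lists.

\subsubsection{Master Lists}
For complete lists, Cseh and Peters~\cite{CP21} showed that no popular matching exists if two classes have a master list and each class has at least five agents. Their proof shifts all partners along the master lists, and this shift is also our starting point. With a master list in one class, they characterized the strongly popular matchings. They left popularity open in this case and suggested that forbidden configurations might lead to a classification.

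For stability, master lists were studied by Escamocher and O'Sullivan~\cite{EO18} and by Bredereck et al.~\cite{BHKN20}. The latter also consider instances in which a few agents deviate from the master list.

\section{Preliminaries}
\subsection{Input and Output Formats}
\subsubsection{Input and Notation}
We have $|A|=|B|=|C|=n$ and write $[n]=\{1,\dots,n\}$. All preference lists are strict. Except in Section~\ref{sec:ab}, they are also complete. By cyclic symmetry, a single restricted class can always be taken to be $A$.

\subsubsection{Matchings}
If $(a,b,c)$ is a triple of a matching, then the \emph{partners} of $a$, $b$, and $c$ are $b$, $c$, and $a$, respectively. Every agent prefers any partner to being unmatched. A matching is \emph{perfect} if it has $n$ triples.

\subsection{Optimality Concepts}
Let $\Delta(M',M)$ be the number of agents who prefer $M'$ to $M$, minus the number of agents who prefer $M$ to $M'$. A matching $M$ is \emph{popular} if $\Delta(M',M)\le0$ for all $M'$, and \emph{strongly popular} if $\Delta(M',M)<0$ for all $M'\ne M$. We use the problem names of~\cite{CP21}.

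\dprob{3dpm}{An instance with complete cyclic preferences.}{Is there a popular matching?}
\dprob{3dpmv}{An instance with complete cyclic preferences and a matching $M$.}{Is $M$ a popular matching?}

The corresponding problems for strong popularity are \textsc{3dspm} and \textsc{3dspmv}. Adding a triple to a matching helps three agents and harms nobody. Hence popular matchings are perfect, and in both definitions it suffices to consider perfect matchings $M'$.

\subsection{Our Contribution}
Our main result is the following dichotomy, summarized in Table~\ref{ta:results}.

\begin{theorem}\label{thm:main}
Fix $k_A,k_B,k_C\in\{1,2,\dots\}\cup\{\infty\}$. Consider \textsc{3dpm}, \textsc{3dpmv}, \textsc{3dspm}, and \textsc{3dspmv} on instances with strict and complete lists in which the three classes use at most $k_A$, $k_B$, and $k_C$ distinct lists.
\begin{enumerate}
\item If some bound is $1$, or at least two bounds are finite, then all four problems are solvable in polynomial time.
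\item If exactly one bound is finite and it is at least $2$, then all four problems are \coNP-complete.
\item If no bound is finite, then all four problems are \coNP-hard, and the two verification problems are \coNP-complete.
\end{enumerate}
\end{theorem}

\begin{table}[tb]
\centering
\begin{tabular}{|l|cc|cc|}\hline
& \multicolumn{2}{c|}{Popularity} & \multicolumn{2}{c|}{Strong popularity}\\
Number of distinct lists & existence & verification & existence & verification\\\hline
one in some class & \Pol & \Pol & \Pol~\cite{CP21} & \Pol~\cite{CP21}\\
bounded in two classes & \Pol & \Pol & \Pol & \Pol\\
at most $k$ in one class, $k\ge2$ fixed & \coNP-c. & \coNP-c. & \coNP-c. & \coNP-c.\\
unrestricted & \coNP-h. & \coNP-c. & \coNP-h. & \coNP-c.\\\hline
\end{tabular}
\smallskip
\caption{The complexity of the four problems with complete lists.}
\label{ta:results}
\end{table}

The first row answers the master list question of~\cite{CP21}, and the last two rows show that complete lists alone do not make any of the four problems tractable.

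In Section~\ref{sec:struct} we develop two tools, and in Section~\ref{sec:hard} we state the hardness results for two lists. There we also confirm the conjecture of~\cite{CP21} on verifying $A\cup B$-popularity. In Section~\ref{sec:master} we prove that $k$ lists in one class leave only $n^{O(k^2)}$ candidates for a popular matching. This places existence in \coNP, although its definition has two quantifiers. We then show that under a master list, every unpopular perfect matching is beaten by rearranging a constant number of triples. The constant is computable but very large, so the resulting algorithm is not a practical one. The main reduction is given in the Appendix.

\section{Structural Results}\label{sec:struct}
Fix a perfect matching $M=\{(a_v,b_v,c_v)\mid v\in[n]\}$ and call the indices $v$ \emph{vertices}. Let $\alpha(i,j)$ be $1$, $0$, or $-1$ according to whether $a_i$ finds $b_j$ better than, equal to, or worse than $b_i$. Define $\beta(j,m)$ for $b_j$ and $c_m$, and $\gamma(m,i)$ for $c_m$ and $a_i$, in the same way. The \emph{weight} of the triple $(a_i,b_j,c_m)$ is
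\[
w(i,j,m)=\alpha(i,j)+\beta(j,m)+\gamma(m,i).
\]
For a perfect matching $M'$, the total weight of its triples is $\Delta(M',M)$. We say that $M'$ \emph{changes} $v$ if $(a_v,b_v,c_v)\notin M'$.

There is a \emph{$B$-arc} $j\to m$ if $\beta(j,m)=1$, and a \emph{$C$-arc} $m\to i$ if $\gamma(m,i)=1$. In both cases $m$ is the \emph{$c$-end} of the arc. A \emph{jump} $(j,m,i)$ consists of a $B$-arc $j\to m$ and a $C$-arc $m\to i$, where $i=j$ is allowed.

The triple $(a_i,b_j,c_m)$ defines the \emph{hop} $e=(j,i)$, with tail $j$, head $i$, and sign $\sg(e)=\alpha(i,j)$. We also write $w(e,m)$ for its weight. A hop is \emph{forward} if its sign is $1$, \emph{backward} if its sign is $-1$, and a \emph{loop} if $i=j$. The hops of a perfect matching form disjoint cycles. For all $e$ and $m$ we have
\begin{equation}\label{eq:basic}
w(e,m)\ge \sg(e)-2,\qquad\text{and}\qquad w(e,m)\ge \sg(e)-1\ \text{ if $m$ is an end of $e$.}
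\end{equation}

A \emph{forward path} is a sequence of distinct vertices joined by forward hops. If $A$ uses $k$ lists, then the vertices can be partitioned into $k$ forward paths: group them by the list of $a_v$, and sort each group by the rank of $b_v$ in that list. Our first lemma shows that few forward paths leave very little room for envy in the other two classes.

\begin{lemma}\label{lem:label}
Let $M$ be popular, and let the vertices be partitioned into at most $q$ forward paths. Then there are a set $E$ of at most $4q$ vertices and a labeling $\rho\colon[n]\setminus E\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item Two vertices outside $E$ that are consecutive on a path have the same label.
\item If both ends of an arc are outside $E$, then its $c$-end has label $1$ and its other end has label $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Close each path by a hop from its last to its first vertex. This gives $n$ hops with $\sum_e(\sg(e)-1)\ge-2q$. Every bijection between these hops and the agents of $C$ is a perfect matching, so it has weight at most $0$. By the duality theorem for the assignment problem, there are integers $x_e$ and $r_m$ such that
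\[
x_e+r_m\ge w(e,m)\ \text{ for all $e,m$},\qquad \sum_e x_e+\sum_m r_m\le0.
\]
For $e=(j,i)$, put $\sigma_e=x_e+r_j-\sg(e)+1$ and $\sigma'_e=x_e+r_i-\sg(e)+1$. These integers are nonnegative by~\eqref{eq:basic}. Each vertex is the tail of one hop and the head of one hop, so $\sum_e\sigma_e\le2q$ and $\sum_e\sigma'_e\le2q$. Let $E$ consist of the tails of the hops with $\sigma_e>0$ and the heads of the hops with $\sigma'_e>0$.

Let $e=(j,i)$ be one of the hops. If $j,i\notin E$, then $\sigma_e=\sigma'_e=0$ and thus $r_j=r_i$. If $j\notin E$, then $x_e=\sg(e)-1-r_j$, and so every $m$ satisfies
\[
r_m-r_j\ge\beta(j,m)+\gamma(m,i)+1.
\]
If $i\notin E$, then the same bound holds for $r_m-r_i$. The right-hand side is at least $-1$, so the values of $r$ outside $E$ differ by at most $1$. It is at least $1$ if $j\to m$ is a $B$-arc or $m\to i$ is a $C$-arc. Hence we can take $\rho(v)=r_v-\min_{u\notin E}r_u$.
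\qed\end{proof}

Our second tool describes a competing matching without listing all its triples. A \emph{scheme} consists of vertex-disjoint cycles of hops, possibly including loops, in which some hops are \emph{marked}. Each marked hop $e$ \emph{reserves} a vertex $\kappa(e)$ on one of the cycles, and no vertex is reserved twice. A marked hop $(j,i)$ that reserves $m$ stands for the triple $(a_i,b_j,c_m)$. It \emph{uses} the $B$-arc $j\to m$ and the $C$-arc $m\to i$, if they exist.

The \emph{gain} of a hop $e$ is $w(e,\kappa(e))-1$ if it is marked, and $\sg(e)-1$ otherwise. Marked hops and reserved vertices are the two kinds of \emph{items}. Going around each cycle, count the items whose kind differs from that of the preceding item, and let $\alt$ be the total count. The \emph{value} of the scheme is the sum of all gains plus $\alt/2$. A scheme is \emph{positive} if its value is positive.

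\begin{lemma}\label{lem:scheme}
\begin{enumerate}
\item For each scheme there is a perfect matching $M'$ such that $\Delta(M',M)$ is at least the value of the scheme. It contains the triples of the marked hops and changes only vertices of the scheme.
\item For each perfect matching $M'$ there is a scheme of value at least $\Delta(M',M)$ in which every marked hop uses an arc.
\end{enumerate}
\end{lemma}
\begin{proof}
Between two cyclically consecutive items lies a possibly empty \emph{gap}, in which unmarked hops and unreserved vertices alternate. A gap between two reserved vertices has one hop more than it has vertices, and we call it \emph{deficient}. All other gaps have at least as many vertices as hops. If there are $h$ marked hops, then $\alt/2$ of the $h$ reserved vertices have a marked hop as the next item. So there are $h-\alt/2$ deficient gaps, and the value equals
\begin{equation}\label{eq:value}
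\sum_{e\text{ marked}}w(e,\kappa(e))+\sum_{e\text{ unmarked}}(\sg(e)-1)-(\text{number of deficient gaps}).
\end{equation}

For the first claim, give $c_{\kappa(e)}$ to each marked hop $e$. In each gap, and in each cycle without items, pair the hops with adjacent vertices, leaving out only one hop per deficient gap. A hop paired with $v$ receives $c_v$. Distribute the remaining agents of $C$ on the cycles arbitrarily among the remaining hops. By~\eqref{eq:basic}, the weight is at least~\eqref{eq:value}.

For the second claim, take the hops of the triples in $M'\setminus M$. Mark the hop of $(a_i,b_j,c_m)$, reserving $m$, if $b_j$ or $c_m$ improves. The triple of an unmarked hop $e$ has weight at most $\sg(e)-1$. Each deficient gap contains a hop whose agent of $C$ belongs to neither of its ends, and then the weight is $\sg(e)-2$. So $\Delta(M',M)$ is at most~\eqref{eq:value}.
\qed\end{proof}

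A marked hop $(j,i)$ is a \emph{direct $B$-hop} if it reserves $i$ and $j\to i$ is a $B$-arc. It is a \emph{direct $C$-hop} if it reserves $j$ and $j\to i$ is a $C$-arc. The gain of a direct hop equals its sign.

\section{\coNP-Hardness Results}\label{sec:hard}
\subsection{Popularity and Strong Popularity}
Two distinct lists in one class suffice for hardness. We reduce from the following \NP-complete problem~\cite{GJ79}.

\dprob{monotone sat}{A formula in conjunctive normal form in which each clause has only positive or only negative literals.}{Is the formula satisfiable?}

\begin{theorem}\label{thm:hard}
Each of \textsc{3dpm}, \textsc{3dpmv}, \textsc{3dspm}, and \textsc{3dspmv} is \coNP-hard, even if the agents in $A$ use only two distinct lists.
\end{theorem}

Since lists are complete, the reduction cannot forbid any triple. Instead, we bound the weight of each triple by a quantity that sums to $0$ over every perfect matching. The triples that attain this bound encode the formula. The proof is in the Appendix.

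\subsection{$A\cup B$-Popularity}\label{sec:ab}
In this subsection only, lists may be incomplete, and a triple may be formed only if each of its agents lists her partner. A matching is \emph{$A\cup B$-popular} if it loses no vote among the agents of $A\cup B$. The following was conjectured in~\cite{CP21}.

\begin{proposition}
With incomplete lists, it is \coNP-complete to decide whether a given matching is $A\cup B$-popular.
\end{proposition}
\begin{proof}
Membership is clear. Given an acyclic digraph with nodes $s,t$ and disjoint pairs of nodes, it is \NP-complete to decide whether some $s$--$t$ path contains at most one node of each pair~\cite[GT54]{GJ79}. Split each node $v$ into an edge $(v^-,v^+)$, where $v^-$ takes the incoming and $v^+$ the outgoing edges. Add the edge $(t^+,s^-)$. The two edges arising from a pair share a color, and every other edge has its own color.

For each node $v$ of the new digraph, put a triple $(a_v,b_v,c_v)$ into $M$. Add an agent to $C$ for each color, and equalize the class sizes by agents with empty lists. Agent $a_u$ lists the agents $b_v$ for all edges $(u,v)$, and then $b_u$. Agent $b_v$ lists $c_v$ and then the colors of the edges entering $v$, except that $b_{s^-}$ moves the color of $(t^+,s^-)$ to the top. Agent $c_v$ lists only $a_v$, and a color lists the agents $a_u$ for the tails $u$ of its edges.

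The admissible triples outside $M$ correspond exactly to the edges. The votes of $A\cup B$ in such a triple sum to $0$, except for $(t^+,s^-)$, where they sum to $2$. A matching with $d$ fewer triples than $M$ also loses the $2d$ votes of the newly unmatched agents. So a winning matching consists of triples of $M$ and disjoint cycles, uses $(t^+,s^-)$, and repeats no color. It exists if and only if the required path does.
\qed\end{proof}

\section{Master Lists}\label{sec:master}
\subsection{Few Lists in Two Classes}
Here the shift of~\cite{CP21} carries over directly.

\begin{lemma}\label{lem:two}
If two classes use at most $k$ and $\ell$ distinct lists and $n>2(k+\ell)$, then no popular matching exists.
\end{lemma}
\begin{proof}
We may assume that the classes are $A$ and $B$. Take a perfect matching. In each group of agents with the same list, shift the partners cyclically so that all agents but one improve. The new partners of $A$ and $B$ define a perfect matching, which wins by at least $(n-2k)+(n-2\ell)-n>0$.
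\qed\end{proof}

\subsection{Few Lists in One Class}
If only one class is restricted, then popular matchings can exist for every $n$, but there are few of them.

\begin{theorem}\label{thm:candidates}
If lists are complete and $A$ uses at most $k$ distinct lists, then a family of matchings that contains all popular matchings can be computed in time $n^{O(k^2)}$.
\end{theorem}
\begin{proof}
Let $M$ be popular. Apply Lemma~\ref{lem:label} to the forward paths given by the lists, obtaining $E$ and $\rho$. We show that $M$ can be reconstructed from the at most $4k$ triples of $E$ and $O(k^2)$ further numbers.

\smallskip\noindent\emph{Step 1: two possible partners.}
Disregard the agents in the triples of $E$. For each remaining $b\in B$, let $f(b)$ be her first choice, and let $s(b)$ be her favorite among the agents who are nobody's first choice. An agent of $B$ whose partner is envied has label $1$, so she envies nobody and is matched to her first choice. It follows that every first choice is the partner of an agent who ranks her first, and that each $b$ is matched to $f(b)$ or $s(b)$, as in~\cite{AIKM07}.

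If all first choices are distinct, this determines the partners of $B$. Otherwise, consider the multigraph on the remaining agents of $C$ in which each $b$ is an edge between $f(b)$ and $s(b)$. The matching assigns the edges bijectively to incident nodes. Thus each component has exactly one cycle, the assignment is forced outside the cycles, and each cycle has two possible assignments.

Along a cycle, every second node is a first choice. Of the two cycle edges at such a node, one receives the node and the other envies her. The two corresponding vertices are therefore joined by an arc, and we call them \emph{mates}. Their labels determine the assignment of the cycle.

The same reasoning applies to the partners of $C$, with the two labels exchanged. Let $R$ be the set of vertices that have a mate in either of the two multigraphs. Each vertex has at most two mates. If we know the triples of $E$, and we know $\rho(v)$ for each agent $b_v$ with $v\in R$, then we can compute first the partners of $B$ and then those of $C$.

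\smallskip\noindent\emph{Step 2: alternating paths are short.}
Let $P$ be a forward path in $R$ on which $\rho$ alternates. Together with at most $k$ forward paths on the other vertices, it forms a partition of $[n]$. For this partition, Lemma~\ref{lem:label} gives a set $E'$ with $|E'|\le4k+4$ and a labeling $\rho'$.

Call a vertex \emph{spoiled} if it or one of its mates is in $E'$. At most $12k+12$ vertices are spoiled. For an unspoiled $v\in R$, the arc to a mate determines both labels, so $\rho'(v)=\rho(v)$. Hence no two consecutive vertices of $P$ are unspoiled, and $P$ has at most $24k+25$ vertices.

\smallskip\noindent\emph{Step 3: describing the labels.}
Each of the $k$ lists orders the vertices by their agents in $B$. We remove the vertices of $R$ in rounds. In a round we go through the lists. For each list, we twice remove the longest initial segment of the remaining vertices of $R$ on which $\rho$ is constant.

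Suppose that $v$ survives a round. When the list of $a_v$ was processed, vertices of both labels were removed that precede $v$ in this list. One of them has the label opposite to $\rho(v)$, and its hop to $v$ is forward. By induction, a vertex that survives $t$ rounds is the end of an alternating forward path with $t+1$ vertices. By Step~2, nothing survives $24k+25$ rounds.

The process is thus described by at most $2k(24k+25)$ pairs, each consisting of a prefix of one of the lists and a label. For $v\in R$, the first prefix that contains $b_v$ comes with the label $\rho(v)$.

The algorithm tries all sets of at most $4k$ disjoint triples and all such sequences of pairs. For each choice it attempts the reconstruction of Step~1, and outputs the result if it is a perfect matching. There are $n^{O(k^2)}$ choices.
\qed\end{proof}

\subsection{1-Master List}
It remains to test the candidates. By Theorem~\ref{thm:hard}, this is hard with two lists. With one list, popularity turns out to be a local property.

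\begin{theorem}\label{thm:local}
There is a computable function $T$ with the following property. Suppose that lists are complete and that all but at most $\lambda$ agents of $A$ have the same list. Then a perfect matching is popular if and only if it is not beaten by any matching obtained by rearranging at most $T(\lambda)$ of its triples.
\end{theorem}

Number the vertices so that the common list is $b_1\succ\dots\succ b_n$. A vertex $i$ is \emph{deviating} if $a_i$ has a different list. If $i$ is not deviating, then a hop $(j,i)$ is forward exactly if $j<i$.

The popularity of $M$ depends only on its \emph{pattern}: the ordered vertex set, the deviating vertices, and the functions $\alpha,\beta,\gamma$. We may delete a vertex from a pattern, or delete an arc by turning the corresponding vote into $-1$. The result is again the pattern of a matching in an instance with at most $\lambda$ deviating agents. If it is unpopular, then so is the original pattern.

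A pattern is \emph{critical} if it is unpopular, but every single deletion makes it popular. Each unpopular pattern can be reduced to a critical one. So it suffices to show that critical patterns have a bounded number of vertices. Here and below, \emph{bounded} means bounded by a computable function of $\lambda$.

For the next four lemmas we fix a critical pattern. The value of a scheme does not depend on arcs that it does not use. By Lemma~\ref{lem:scheme}, therefore,
\begin{equation}\label{eq:crit}
\text{every positive scheme contains all vertices and uses all arcs.}
\end{equation}
We also fix a positive scheme $S$ in which every marked hop uses an arc. By~\eqref{eq:crit}, each vertex has at most one incoming and one outgoing $B$-arc, and the same holds for $C$-arcs.

\begin{lemma}\label{lem:jumps}
There are no twelve vertex-disjoint jumps that avoid the deviating vertices.
\end{lemma}
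\begin{proof}
Twelve such jumps have at least $24$ vertices. We find a positive scheme on at most $12$ vertices, which contradicts~\eqref{eq:crit}.

Consider one of the jumps $(j,m,i)$ and the cycle $j,i,m$, in which only $(j,i)$ is marked and reserves $m$. Its value is $1$ if $i<m<j$. Its value is also $1$ if $j<i$ and $m$ is not between $j$ and $i$. So we may assume that each jump satisfies $j<m<i$, or $m<i\le j$, or $i\le j<m$.

For two jumps $(j_s,m_s,i_s)$ and $(j_t,m_t,i_t)$ with $m_s<m_t$, let $P_{st}$ be the path $j_s,m_s,m_t,i_t$. It consists of a direct $B$-hop, an unmarked forward hop, and a direct $C$-hop. When such paths are joined into a cycle by unmarked hops, each of them adds $1$ to $\alt/2$. If two jumps satisfy $j<m<i$, then closing $P_{st}$ gives value at least $1+1+1-2=1$.

Otherwise, six jumps satisfy the same one of the other two conditions. Number them so that $m_1<\dots<m_6$. The two direct hops of each $P_{st}$ now have opposite signs. If $i_t<j_s$ for some $s<t$, then $P_{st}$ is closed by a forward hop, which gives value $1$. If not, then $i_2\le j_2<i_3\le j_3$ and $i_4\le j_4<i_5\le j_5$. So $P_{12}$, $P_{34}$, and $P_{56}$ can be joined by forward hops, and closing the resulting path gives value at least $3-2=1$.
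\qed\end{proof}

\begin{lemma}\label{lem:cells}
There are a bounded set $E$ of vertices and a labeling of the other vertices by $0$ and $1$ such that the following hold.
\begin{enumerate}
\item Each hop of $S$ with a deviating head has both ends in $E$.
\item No arc has exactly one end in $E$, and all jumps lie inside $E$.
\item Each arc outside $E$ has label $1$ at its $c$-end and label $0$ at its other end.
\item If $v,v+1\notin E$, then they have the same label.
\end{enumerate}
\end{lemma}
\begin{proof}
A scheme without marked hops is not positive, so there is an arc. Deleting it gives a popular pattern. The non-deviating vertices form one forward path, and each deviating vertex is a path by itself. Apply Lemma~\ref{lem:label} to this partition and keep the resulting labels.

Add the following vertices to the exceptional set: the ends of the deleted arc, the ends of all hops of $S$ with a deviating head, and the vertices of a maximal family of disjoint jumps that avoid the deviating vertices. The resulting set $E_1$ is bounded by Lemma~\ref{lem:jumps}, and it meets every jump.

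Consider the graph formed by the arcs outside $E_1$. A vertex of label $1$ has degree at most one in it, since two arcs would form a jump. A vertex of label $0$ has degree at most two. So the components have at most three vertices. We obtain $E$ by adding to $E_1$ the at most $4|E_1|$ components that are joined to $E_1$ by an arc.
\qed\end{proof}

We now cut $S$ into pieces that can be recombined. The \emph{cells} are the single vertices of $E$ and the maximal intervals of vertices outside $E$. Their number is bounded, and each cell outside $E$ has a single label. For a hop between different cells with a non-deviating head, the sign depends only on the two cells.

A marked hop is \emph{rigid} if $\beta+\gamma\ge1$ in its triple. By Lemma~\ref{lem:cells}, a rigid hop lies inside $E$, or is a direct $B$-hop from label $0$ to label $1$, or is a direct $C$-hop from label $1$ to label $0$. Any other marked hop of $S$ uses exactly one arc and has gain $\sg(e)-1$, just like an unmarked hop. We say that it is \emph{anchored} at its tail if it uses a $B$-arc, and at its head if it uses a $C$-arc. It is \emph{ordinary} if this arc lies outside $E$.

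We \emph{cut} all hops of $S$ except rigid hops, loops, hops inside $E$, and forward hops inside a cell. The remaining paths and cycles are the \emph{pieces}. A marked hop that is cut counts as an item of the piece containing its anchor. Each piece lies inside $E$ or avoids $E$. A piece that avoids $E$ is a \emph{chain} if it contains a direct hop. Otherwise it is \emph{simple}. A simple piece lies in one cell, and all its items have the same kind: marked hops for label $0$ and reserved vertices for label $1$.

\begin{lemma}\label{lem:chains}
Each chain has a bounded number of direct hops.
\end{lemma}
\begin{proof}
Along a chain, direct $B$-hops and direct $C$-hops alternate, and all other hops have gain $0$. A \emph{link} is the path between two consecutive direct $C$-hops. It starts in a cell of label $0$ and passes to a cell of label $1$ by a direct $B$-hop. Its items are marked hops followed by reserved vertices, and the direct $B$-hop supplies one item of each kind. For a link $U$, let $g(U)$ be the gain of an unmarked hop from its last cell to its first cell. The direct $B$-hop of $U$ has the opposite sign, so its gain is $-g(U)-1$.

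Let $N$ be the number of cells, and suppose that a chain has more than $N^2+1$ links. Among $N^2+1$ consecutive links, some link $U$ and a later link $U'$ use the same two cells. Consider the stretch from the start of $U$ to the end of $U'$. Let $\Gamma$ be the total gain of its direct $C$-hops, and let $U_1,\dots,U_t$ be the links strictly between $U$ and $U'$.

First close this stretch by an unmarked hop, and keep only its direct hops marked. Each link adds $1$ to $\alt/2$, so this scheme has value
\[
\delta=\Gamma-g(U)-\sum_{l=1}^{t} g(U_l).
\]
It misses a link, so $\delta\le0$ by~\eqref{eq:crit}.

Now return to $S$ and remove the direct $C$-hops of the stretch. Using unmarked hops, join the end of $U$ to the start of $U'$, and close each $U_l$ into a cycle. This does not change $\alt$, and it changes the sum of the gains by $-\delta\ge0$. We obtain a positive scheme that misses an arc, contrary to~\eqref{eq:crit}.
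\qed\end{proof}

For the last lemma we use the Steinitz lemma, in the form proved by Grinberg and Sevast'yanov~\cite{GS80}: vectors in $\mathbb R^d$ of norm at most $D$ that sum to zero can be ordered so that all partial sums have norm at most $dD$. Two equal partial sums split the family. Hence a zero-sum family of vectors in $\{-D,\dots,D\}^d$ can be partitioned into zero-sum families of size at most $(2dD+1)^d$.

\begin{lemma}\label{lem:pieces}
The number of pieces and the number of ordinary hops are bounded.
\end{lemma}
\begin{proof}
We select a bounded number of pieces and build a positive scheme from them.

\smallskip\noindent\emph{Step 1: recombining pieces.}
The \emph{tag} of a cut hop records
\begin{itemize}
\item the cells of its tail and its head,
\item whether it is unmarked, anchored at its tail, or anchored at its head, and
\item the kind of the last item before the cut, where the hop itself is counted if it is anchored at its tail.
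\end{itemize}
On a cycle without items, we record the same arbitrary kind at all cuts. Each piece that is a path has an incoming and an outgoing tag.

The \emph{contribution} of a piece is the total gain of its hops and of its outgoing cut hop, plus half the number of its items that are counted in $\alt$. The contributions sum to the value of $S$. The \emph{type} of a piece consists of its tags and its contribution. By Lemma~\ref{lem:chains}, contributions are bounded, and so is the number of types.

A set of pieces is \emph{balanced} if each tag occurs equally often as an incoming and as an outgoing tag. Such a set can be joined into cycles by pairing equal tags, with each mark staying at its anchor. No new hop receives two marks.

The gains do not decrease in this process. Indeed, no cut hop has a deviating head, so signs between different cells are preserved, while a cut hop inside a cell was backward. Moreover, a marked hop still uses its arc, so its gain is at least $\sg(e)-1$. On each new cycle that has an item, the tags still record the kind of the last item correctly. Thus the value is at least the sum of the contributions, provided that all marked hops keep their reserved vertices and vice versa.

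\smallskip\noindent\emph{Step 2: the reservations form stars.}
An ordinary hop accounts for two items, namely itself and its reserved vertex. Call an item \emph{redundant} if an adjacent item of its piece has the same kind. If both items of an ordinary hop were redundant, then unmarking it would preserve the value, contrary to~\eqref{eq:crit}.

In a chain, each maximal run of items of one kind contains an item that comes from a direct hop. So all items of ordinary hops in chains are redundant. In a simple piece, an item is redundant unless it is the only one. Hence, for each ordinary hop, one of its two items is the only item of a simple piece.

For each ordinary hop, draw an edge between the pieces that contain its two items. The resulting graph on the pieces outside $E$ is a disjoint union of stars. We choose the centers so that each leaf is a simple piece with one item, and we regard an isolated piece as a center without leaves. In particular, there are at most as many ordinary hops as pieces.

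We may discard leaves of a star and unmark the corresponding hops. As long as one leaf remains, no run of items in the center disappears. Step~1 then still applies to the center, with its original tags and contribution.

\smallskip\noindent\emph{Step 3: selecting pieces.}
Let $L$ be a bounded integer that exceeds the number of tags, the number of types, $|E|$, and the absolute values of all contributions. For an integer $\theta\ge1$, put
\[
D=L\theta+1,\qquad G=(2LD+1)^L,\qquad F(\theta)=GD\,(L+2L^2GD+1).
\]
For each type $\tau$, let $\mu_\tau$ be the largest number of leaves of type $\tau$ in a single star. Among the first $L+1$ terms of the sequence $1,F(1),F(F(1)),\dots$ there is a term $\theta$ such that no $\mu_\tau$ satisfies $\theta<\mu_\tau\le F(\theta)$. Fix this $\theta$. For each $\tau$ with $\mu_\tau>F(\theta)$, fix a star $Z_\tau$ with $\mu_\tau$ leaves of type $\tau$.

We divide the pieces into \emph{bundles}. The pieces inside $E$ form one bundle. Each center forms a bundle together with $\theta$ of its leaves of each type, or with all leaves of that type if there are fewer. Each remaining leaf is \emph{loose} and is a bundle by itself. A bundle has at most $D$ pieces.

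Assign to each bundle the vector that counts, for each tag, the outgoing minus the incoming occurrences. These vectors sum to zero. By the Steinitz lemma, the bundles can be partitioned into balanced groups of at most $G$ bundles each.

Select the at most $L$ groups that contain the centers of the stars $Z_\tau$. Their total contribution is at least $-L^2GD$. Then add groups of positive contribution until the total is positive, which is possible because $S$ is positive. Each added group contributes at least $1/2$, so at most $2L^2GD+1$ groups are added. Altogether we have selected at most $F(\theta)$ pieces.

If a loose leaf has type $\tau$, then $\mu_\tau>\theta$, so $Z_\tau$ is defined and has more than $F(\theta)-\theta$ loose leaves of this type. At most $F(\theta)-\theta$ loose leaves are selected, since the bundle of the center of $Z_\tau$ is selected too. We can therefore replace the selected loose leaves of type $\tau$ by equally many loose leaves of $Z_\tau$ of that type. This preserves balance and the total contribution.

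Now the center of each selected leaf is selected, and each selected center that had leaves keeps at least one. The pieces inside $E$ are selected either all or not at all. By Steps~1 and~2, the selected pieces form a positive scheme. By~\eqref{eq:crit}, it contains all pieces, so there are at most $F(\theta)$ of them.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:local}]
By Lemmas~\ref{lem:cells}, \ref{lem:chains}, and~\ref{lem:pieces}, the scheme $S$ has a bounded number of marked hops, cut hops, and loops. Suppose that some unreserved vertex outside $E$ is incident with none of these. Then both its hops are unmarked forward hops inside its cell. Replacing them by one forward hop removes the vertex and preserves the value, contrary to~\eqref{eq:crit}. So a critical pattern has a bounded number of vertices, and we let $T(\lambda)$ be this bound.
\qed\end{proof}

\begin{corollary}\label{cor:poly}
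Fix $\lambda\ge0$. If lists are complete and all but at most $\lambda$ agents of one class have the same list, then popularity can be verified, and all popular matchings can be listed, in polynomial time.
\end{corollary}
\begin{proof}
To verify a perfect matching, try all rearrangements of at most $T(\lambda)$ triples. To list the popular matchings, apply this test to the family of Theorem~\ref{thm:candidates} with $k=\lambda+1$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If some bound is $1$, then Corollary~\ref{cor:poly} covers popularity. Strong popularity is covered by~\cite[Theorem~9]{CP21}, which states that in this case a matching is strongly popular exactly if all agents of the other two classes get their first choice. If two bounds are finite, then by Lemma~\ref{lem:two} all yes-instances have bounded size.

In the remaining cases, hardness follows from Theorem~\ref{thm:hard}. The verification problems are in \coNP, since a competing matching certifies a no-instance. If one bound is finite, then a no-instance of either existence problem is certified by one competing matching for each of the polynomially many candidates of Theorem~\ref{thm:candidates}.
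\qed\end{proof}

\section{Open Problems}
Three questions arise from our results. The first is to find the critical patterns for $\lambda=0$ explicitly. We made no attempt to keep $T(0)$ small, and a short list of patterns could lead to a practical algorithm.

The second concerns the deviating agents. The exponent in Corollary~\ref{cor:poly} grows with $\lambda$, and we do not know whether the problems are fixed-parameter tractable in this parameter.

The third is whether the dichotomy persists for cyclic instances with four or more classes. Our proof of Theorem~\ref{thm:local} uses that a hop is completed to a triple by a single agent.

\section{Appendix}
We prove Theorem~\ref{thm:hard}. Let $\varphi$ be a \textsc{monotone sat} formula with variables $1,\dots,N$, positive clauses $1,\dots,p$, and negative clauses $1,\dots,q$, where $p,q\ge1$. We build an instance $\mathcal I$ for strong popularity and an extension $\mathcal I^+$ for popularity.

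\subsubsection{Construction}
Each vertex $v$ stands for a triple $(a_v,b_v,c_v)$ of a perfect matching $M$. The vertices are divided into three sets $X$, $H$, and $Y$. They are linearly ordered and grouped into consecutive \emph{blocks}. The instance $\mathcal I$ consists of the following \emph{main blocks}, in this order.
\begin{itemize}
\item The \emph{positive block} is $h_0,\ u_0,\dots,u_N,\ y_0,\ h_1,\dots,h_{p+1}$.
\item For each variable $t$, the \emph{variable block} is $s_t,\ x_t,\ (x_{t,l})_l,\ (y_{t,l})_l,\ y_t,\ e_t$. It has a vertex $x_{t,l}$ for each positive clause $l$ that contains $t$, and a vertex $y_{t,l}$ for each negative clause $l$ that contains $t$.
\item The \emph{negative block} is $g_0,\dots,g_{q-1},\ x_0,\ x_*,\ g_q$.
\end{itemize}
The vertices named $x$ form $X$, those named $u$ or $y$ form $Y$, and the others form $H$. We prescribe the following arcs:
\begin{itemize}
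\item the $B$-arcs $g_0\to x_0$ and $s_t\to x_t$ for $t\in[N]$;
\item the $C$-arcs $y_0\to h_{p+1}$ and $y_t\to e_t$ for $t\in[N]$;
\item both arcs of each of the jumps $(h_l,x_{t,l},h_{l-1})$, $(g_l,y_{t,l},g_{l-1})$, and $(h_{p+1},x_*,h_p)$;
\item both arcs of the jumps $(e_t,u_t,s_t)$ for $t\in[N]$.
\end{itemize}

For $\mathcal I^+$ we add three more kinds of blocks.
\begin{itemize}
\item Before the main blocks we place $21$ \emph{reference blocks}. Each consists of a vertex $h'\in H$ followed by a vertex $y'\in Y$, with a $C$-arc $y'\to h'$.
\item After the main blocks we place a block with a single vertex $z\in H$, and add both arcs of the jump $(z,u_0,z)$. We call $(a_z,b_z,c_{u_0})$ the \emph{bonus triple}.
\item At the very end we place $21$ \emph{guards}. Each is a vertex of $Y$ without arcs and forms its own block.
\end{itemize}

In both instances, the preferences are as follows.
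\begin{itemize}
\item For $v\in X\cup Y$, agent $a_v$ ranks first the agents $b_j$ with $j\in X$ and then those with $j\in H\cup Y$. Each of the two parts follows the vertex order.
\item For $v\in H$, agent $a_v$ ranks first the agents $b_j$ with $j\in X\cup H$ and then those with $j\in Y$. Again each part follows the vertex order.
\item Each agent in $B\cup C$ ranks first the agents to which her arcs point, then her partner in $M$, and then all remaining agents in a \emph{default order}. This order is common to her class. In $\mathcal I^+$, the default order of class $B$ starts with the agents $c_d$ of the guards $d$, in the vertex order.
\end{itemize}
Thus $A$ uses two lists, and the arcs are exactly the prescribed ones. We need the following properties, which can be read off the construction.
\begin{enumerate}
\item[(P1)] Each arc has its $c$-end in $X\cup Y$ and its other end in $H$.
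\item[(P2)] The listed jumps are the only ones. Each jump $(j,m,i)$ other than $(z,u_0,z)$ has $i<j$, with $i$ and $j$ in the same block.
\item[(P3)] Each arc inside a block is a $B$-arc into $X$ or a $C$-arc out of $Y$.
\item[(P4)] If an arc joins two blocks, then its $c$-end lies in the later block if it belongs to $X$, and in the earlier block if it belongs to $Y$.
\end{enumerate}

\subsubsection{Tight Triples}
Using brackets for indicator values, define
\[
W(i,j,m)=1-[i\in X]-[j\in Y]-[m\in H].
\]
Over any perfect matching, $W$ sums to $n-|X|-|Y|-|H|=0$. A triple is \emph{tight} if $w=W$. The triples of $M$ are tight, and the bonus triple has $w=2$ and $W=1$.

\begin{lemma}\label{lem:tight}
Every triple other than the bonus triple satisfies $w\le W$. If $(a_i,b_j,c_m)\notin M$ is tight, then one of the following holds.
\begin{enumerate}
\item[(a)] We have $j<i$, and $(j,i)$ lies in $X\times X$, $X\times H$, $H\times H$, $H\times Y$, or $Y\times Y$.
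\item[(b)] We have $j\in H$ and $i\in X$, and $j\to i$ is a $B$-arc.
\item[(c)] We have $j\in Y$ and $i\in H$, and $j\to i$ is a $C$-arc.
\item[(d)] $(j,m,i)$ is a jump other than $(z,u_0,z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a triple outside $M$, with votes $\alpha,\beta,\gamma$. By (P1), $\beta=1$ requires $j\in H$ and $m\notin H$, while $\gamma=1$ requires $i\in H$ and $m\notin H$. Also, $\beta$ and $\gamma$ are not both $0$. We distinguish four cases.
\begin{itemize}
\item Let $i,j\notin H$. Then $w\le\alpha-1-[m\in H]$. If $i$ and $j$ lie in the same set, then $W=-[m\in H]\ge w$, and equality requires $\alpha=1$, which gives~(a). If $j\in X$ and $i\in Y$, then $W=1-[m\in H]>w$. If $j\in Y$ and $i\in X$, then $\alpha=-1$ and $W=-1-[m\in H]>w$.
\item Let $j\in H$ and $i\in X$. Then $\alpha=-1$, $\gamma\le0$, and $W=-[m\in H]$. If $m\in H$, then $w\le-2$. Otherwise $w\le0$, and equality requires $\beta=1$ and $m=i$, which gives~(b).
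\item Let $j\in Y$ and $i\in H$. The same argument, with $\beta$ and $\gamma$ exchanged, gives the bound and~(c).
\item Let $(j,i)$ lie in $X\times H$, $H\times H$, or $H\times Y$. Then $W=1-[m\in H]$, and $\alpha=1$ holds exactly if $j<i$. If $m\in H$, then $w\le\alpha-1\le W$, and equality gives~(a). So let $m\notin H$. If $\beta+\gamma\le0$, then $w\le\alpha\le W$, and equality again gives~(a). If $\beta+\gamma=1$, then $j\to i$ is a $B$-arc into $Y$ or a $C$-arc out of $X$. By (P3) and (P4) we have $i<j$, so $w=0<W$. Finally, if $\beta+\gamma=2$, then by (P2) the triple is the bonus triple, or $w=1$ and (d) holds.\qed
\end{itemize}
\end{proof}

\subsubsection{From Matchings to Assignments}
Consider a perfect matching in which all triples are tight, except possibly the bonus triple. By Lemma~\ref{lem:tight}, (P2), and (P4), none of its hops leads to an earlier block. So each of its cycles lies within a block.

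\begin{lemma}\label{lem:sound}
If such a matching changes a vertex of a main block, then $\varphi$ is satisfiable, and $b_{e_t}$ receives $c_{u_t}$ for some $t\in[N]$.
\end{lemma}
\begin{proof}
We consider only cycles of changed vertices. Inside a main block, hops of types (a), (b), and (c) lead to later vertices. So each cycle there contains a hop of type (d). The corresponding jump $(j,m,i)$ takes $c_m$ out of its triple in $M$, so $m$ lies on a cycle as well.

A cycle in the positive block thus forces a cycle in a variable block or in the negative block. A cycle in the negative block forces a cycle in a variable block. In every case, some variable block $t$ contains a cycle. It uses the jump $(e_t,u_t,s_t)$, so $b_{e_t}$ receives $c_{u_t}$, and $u_t$ is changed.

The cycle through $u_t$ contains a jump and hence a vertex of $H$. Within the positive block, it can enter $Y$ only from $h_0$, and it can leave $Y$ only by the hop $(y_0,h_{p+1})$. To return from $h_{p+1}$ to $h_0$, it must use a jump from $h_l$ to $h_{l-1}$ for each $l\in[p+1]$. Hence $x_*$ is changed, and for each positive clause $l$ some $x_{t,l}$ is changed.

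Similarly, the cycle through $x_*$ enters $X$ by the hop $(g_0,x_0)$ and leaves $X$ by a hop to $g_q$. It uses a jump from $g_l$ to $g_{l-1}$ for each $l\in[q]$. So for each negative clause $l$ some $y_{t,l}$ is changed.

A variable block contains at most one cycle, since each cycle needs the hop $(e_t,s_t)$. The other vertices of this cycle lie in $X\cup Y$ and are visited consecutively. No tight hop joins $X$ and $Y$, so the cycle does not meet both sets. Set $t$ to true exactly if some $x_{t,l}$ is changed. This assignment satisfies $\varphi$.
\qed\end{proof}

\subsubsection{From Assignments to Matchings}
For the converse we use schemes.

\begin{lemma}\label{lem:complete}
Let $\varphi$ be satisfiable. Then $\mathcal I$ has a matching $M'\ne M$ with $\Delta(M',M)\ge0$. Moreover, $\mathcal I^+$ has a perfect matching $M'$ with $\Delta(M',M)\ge1$ that changes only $z$ and vertices of main blocks.
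\end{lemma}
\begin{proof}
Fix a satisfying assignment and take the following cycles:
\begin{itemize}
\item $h_0,u_0,\dots,u_N,y_0,h_{p+1},h_p,\dots,h_1$;
\item $s_t,x_t,(x_{t,l})_l,e_t$ for each true variable $t$;
\item $s_t,(y_{t,l})_l,y_t,e_t$ for each false variable $t$;
\item $g_0,x_0,x_*,g_q,g_{q-1},\dots,g_1$.
\end{itemize}
Each cycle has exactly one hop that leads from $H$ to $X$ or from $Y$ to $H$. Mark it as a direct hop. Its gain is $-1$. Mark each hop inside $H$ so that it forms a jump with its reserved vertex. For the hop of a clause, use a variable that satisfies the clause. Then all reserved vertices are distinct and lie on the cycles, and these hops have gain $0$. All other hops are unmarked and forward.

On each cycle the reserved vertices are consecutive items, so the cycle adds $1$ to $\alt/2$. The value is therefore $0$. In $\mathcal I^+$, add a marked loop at $z$ that reserves $u_0$. It has gain $1$ and does not change $\alt$. Both claims now follow from Lemma~\ref{lem:scheme}.
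\qed\end{proof}

\subsubsection{Excluding Other Popular Matchings}
For the existence problem it is not enough to beat $M$. This is the purpose of the guards and the reference blocks.

\begin{lemma}\label{lem:none}
If $\varphi$ is satisfiable, then $\mathcal I^+$ has no popular matching.
\end{lemma}
\begin{proof}
Suppose that $M'$ is popular. Call an agent of $B\cup C$ \emph{demoted} if she prefers $M$ to $M'$. Of two demoted agents in the same class, the one whose partner in $M'$ comes later in the default order envies the other. So three demoted agents in one class yield a path of two $B$-arcs or of two $C$-arcs with respect to $M'$. Apply Lemma~\ref{lem:label} to $M'$ with two forward paths. No such path of arcs avoids the at most $8$ exceptional triples. Hence each of $B$ and $C$ has at most $10$ demoted agents.

If $M'$ changes a guard $d$, then $b_d$ or $c_d$ is demoted. If a reference block has no demoted agent, then $b_{h'}$, $c_{h'}$, and $b_{y'}$ keep their partners, and therefore so does $c_{y'}$. Since at most $20$ agents are demoted, there are an unchanged reference block $h',y'$ and an unchanged guard. Let $d$ be the first unchanged guard.

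We claim that $b_u$ keeps $c_u$ for each $u\in\{u_0,\dots,u_N\}$. Suppose that this fails for $u$, and let $Q$ be the set of guards before $d$. By counting, there is a vertex $v\in Q\cup\{u\}$ such that the partner of $b_v$ in $M'$ is not in $\{c_{d'}\mid d'\in Q\}$. This partner is neither $c_v$ nor $c_d$, and $v$ has no outgoing $B$-arc. By the choice of the default order, $b_v$ prefers $c_d$ to her partner.

Let $(a,b_v,c)\in M'$. Replace this triple and the triples of $h'$, $y'$, and $d$ by
\[
(a_d,b_v,c_d),\qquad (a,b_{y'},c),\qquad (a_{y'},b_{h'},c_{h'}),\qquad (a_{h'},b_d,c_{y'}).
\]
We have $y'<v<d$, and both lists of $A$ rank $Y$ in the vertex order. Hence the five agents $a_d$, $b_v$, $a$, $a_{y'}$, and $c_{y'}$ improve. The agents $c_d$, $c$, and $b_{h'}$ keep their partners, and only four agents remain. So $M'$ is beaten, and this contradiction proves the claim.

By the claim for $u_0$, the bonus triple is not in $M'$. Since $\Delta(M',M)\ge0$, all triples of $M'$ are tight. By the claim and Lemma~\ref{lem:sound}, $M'$ changes no vertex of a main block. It does not change $z$ either, because cycles stay within blocks and no tight triple outside $M$ has a loop as its hop. So the rearrangement of Lemma~\ref{lem:complete} can be applied to $M'$ and beats it, a contradiction.
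\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Both instances can be built in polynomial time.

In $\mathcal I$, Lemma~\ref{lem:tight} shows that $M$ is popular, so no other matching is strongly popular. A perfect matching ties with $M$ only if all its triples are tight. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $M$ is strongly popular if and only if $\varphi$ is unsatisfiable. This proves hardness for \textsc{3dspm} and \textsc{3dspmv}.

In $\mathcal I^+$, a perfect matching that beats $M$ must contain the bonus triple, and all its other triples must be tight. It changes $u_0$, so $\varphi$ is satisfiable by Lemma~\ref{lem:sound}. Thus $M$ is popular if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, then no matching is popular, by Lemma~\ref{lem:none}. This proves hardness for \textsc{3dpm} and \textsc{3dpmv}.
\qed\end{proof}

\end{document}
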